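# The breakdown leverage of jackknife model averaging

Claude

*Autonomous unpublished manuscript*

## Abstract

Hansen and Racine (2012) established the asymptotic optimality of jackknife model averaging (JMA) over a finite grid of weights, assuming that the largest leverage $h_n$ tends to zero. In applications the weights range over the whole simplex. We determine how far their result extends to that case for $M_n$ nested least-squares models. We assume vanishing leverage, independent and nondegenerate heteroskedastic errors with bounded fourth moments, a signal with bounded mean square, and a total oracle risk that grows faster than $(\log n)^5$. Let $\rho$ be the limit of $\pi^{-1}h_n\log\min(M_n,\log n)$. For $\rho<1$, the worst-case ratio of the risk of JMA to the oracle risk is exactly $1+\rho^2/(1-\rho^2)^2$. At $\rho=1$ the ratio can exceed a power of $n$. The least favorable examples have i.i.d. normal responses and nonrandom regressors that vary with $n$. JMA on a slowly refined grid attains the oracle risk of the whole simplex whatever the value of $\rho$.

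## 1. Introduction

Cross-validation is a standard way to choose the weights of an average of regression estimators. The idea goes back to Wolpert (1992) and Breiman (1996). Hansen and Racine (2012, hereafter HR) named it jackknife model averaging and gave it an optimality theory that permits heteroskedasticity, building on Li (1987), Andrews (1991) and Hansen (2007). For nested least-squares models their theorem asks very little of the design: the oracle risk should diverge, and the largest leverage $h_n$ should tend to zero.

The theorem confines the weights to multiples of $1/N$ for a fixed integer $N$. HR regard this restriction as a by-product of their proof, and they minimize over the whole simplex in practice.

Later work has removed the grid in exchange for other conditions. For the Mallows criterion, Wan et al. (2010) and Zhang (2021) restrict the candidate set; the latter requires the squared number of models to be small relative to the oracle risk. Peng et al. (2025) allow large nested families under homoskedastic sub-Gaussian errors, and Peng (2025, 2026) gives oracle inequalities and minimax rates. For the jackknife, Zhang et al. (2013) and Ando and Li (2014) treat continuous weights under restrictions of the kind used by Wan et al. Xu and Zhang (2024) find that the grid and the simplex can behave differently when a true model of fixed dimension is a candidate, a case that HR exclude. To our knowledge, it has remained open whether vanishing leverage suffices for JMA on the simplex.

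We show that it does not, and we find the condition that replaces it. Under the regularity conditions of Section 4, the worst-case efficiency of JMA over $M_n$ nested models is governed by

$$\rho_n=\frac{h_n}{\pi}\log\min(M_n,\log n).$$

If $\rho_n\to\rho<1$, the ratio of the risk of JMA to the oracle risk is asymptotically at most

$$\Psi(\rho)=1+\frac{\rho^2}{(1-\rho^2)^2},$$

and we construct designs that attain this bound. With $\rho_n\to1$ we construct designs on which the ratio exceeds a power of $n$. Thus, when the number of models is unrestricted, the sharp leverage condition for optimality is $h_n\log\log n\to0$, and JMA can break down at leverage $\pi/\log\log n$. The examples satisfy every assumption that HR place on the data and the models. Restoring a slowly refined grid removes the failure at no asymptotic cost.

The explanation comes from the theory of orthogonal series. Deleting an observation perturbs a nested average by a quantity that behaves like a maximal partial sum. Rademacher (1922) and Menshov (1923) showed that such maxima are larger than the full sum by at most a logarithmic factor, and Menshov showed that the factor can occur. The constant $1/\pi$ is the known constant of triangular truncation (Kwapień and Pełczyński, 1970; Bennett, 1977; Mathias, 1993). These tools are classical. Our contribution is their connection to cross-validation, the function $\Psi$, and the regressions that attain it.

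Our results have two main limitations. They concern nested models only. Also, the regressors in our examples are nonrandom and change with $n$. This is permitted by a theory that is conditional on the design, but we do not know whether the failure can occur when the regressors are fixed functions of i.i.d. covariates.

Section 2 describes the estimators, and Section 3 derives an identity for the jackknife fit. Section 4 gives the upper bounds and Section 5 the matching examples. Section 6 concludes. All proofs are in the Appendix.

## 2. Nested averaging estimators

Let $y=\mu+e\in\mathbb R^n$, where the $e_i$ are independent with mean zero and variances $\sigma_i^2$, and put $\Omega=\operatorname{diag}(\sigma_i^2)$. We treat the regressors as nonrandom. All quantities may depend on $n$.

There are $M=M_n$ nested regression models, with projection matrices $P_1,\dots,P_M$ of ranks $1\le k_1<\dots<k_M$. Let $\mathcal H_n$ be the unit simplex in $\mathbb R^M$, and let $\mathcal H_n(N)$ consist of its points whose coordinates are multiples of $1/N$. For any family indexed by the models, an argument $w$ denotes the weighted average. Thus $P(w)=\sum_mw_mP_m$, the averaging estimator is $\hat\mu(w)=P(w)y$, and $b(w)$ is the average of the approximation errors $b_m=(I-P_m)\mu$.

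We work with total loss and risk, omitting the usual factor $1/n$:

$$L(w)=\|\mu-\hat\mu(w)\|^2,\qquad R(w)=\mathbb EL(w),\qquad \xi_n=\min_{w\in\mathcal H_n}R(w).$$

Set $P_0=0$, $P_{M+1}=I$, $\Pi_j=P_j-P_{j-1}$ and $\lambda_j=\sum_{m\ge j}w_m$. The $\Pi_j$ are mutually orthogonal projections. Weight vectors correspond one-to-one to sequences $1=\lambda_1\ge\dots\ge\lambda_{M+1}=0$. Since $P(w)=\sum_j\lambda_j\Pi_j$,

$$R(w)=\sum_{j=1}^{M+1}\left\{(1-\lambda_j)^2\|\Pi_j\mu\|^2+\lambda_j^2\operatorname{tr}(\Pi_j\Omega)\right\}.\tag{1}$$

## 3. The jackknife fit

Let $h^m_{ii}$ be the $i$th diagonal element of $P_m$, and suppose that $h_n=\max_{m,i}h^m_{ii}<1$. Define

$$D_m=\operatorname{diag}\{(1-h_{ii}^m)^{-1}\},\qquad G_m=D_m-I,\qquad g_n=\frac{h_n}{1-h_n}.$$

The leave-one-out fit $\tilde\mu_m$ satisfies $y-\tilde\mu_m=D_m(I-P_m)y$. The JMA weight vector $\hat w$ is any minimizer over $\mathcal H_n$ of

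$$CV(w)=\|y-\tilde\mu(w)\|^2.$$

We write $\hat w_N$ for a minimizer over $\mathcal H_n(N)$.

Leverages increase along a nested sequence. Hence, with $G_0=0$, the diagonal matrices $\Delta_l=G_l-G_{l-1}$ are nonnegative and satisfy $\sum_l\Delta_l\preceq g_nI$. We have

$$G(w)=\sum_l\lambda_l\Delta_l,\qquad \sum_mw_mG_mP_m=\sum_{l,j}\min(\lambda_l,\lambda_j)\Delta_l\Pi_j.$$

Writing $\Gamma(s,t)=\min(s,t)-st$, we obtain

$$\tilde\mu(w)-\hat\mu(w)=u(w)-G(w)\{y-\hat\mu(w)\},\qquad u(w)=\sum_{l,j=1}^M\Gamma(\lambda_l,\lambda_j)\,\Delta_l\Pi_jy.\tag{2}$$

The term in $G(w)$ is the familiar leverage adjustment of the residuals. The term $u(w)$ is a covariance, across models, between leverages and fitted values. It vanishes at the vertices of the simplex, so it plays no part in model selection. It can be large when the weights take many different orders of magnitude.

## 4. Asymptotic efficiency

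We measure a weight vector against the oracle of the whole simplex, using

$$\mathcal L_n(w)=\frac{L(w)}{\min_{\mathcal H_n}L},\qquad \mathcal R_n(w)=\frac{R(w)}{\xi_n}.$$

As in HR, a data-dependent weight vector is substituted into these functions, and it is asymptotically optimal if both ratios tend to one in probability. Put $J_n=\min(M_n,\log n)$, so that $\rho_n=\pi^{-1}h_n\log J_n$. Our conditions are

$$\inf_{n,i}\sigma_i^2\ge\underline\sigma^2>0,\qquad \sup_{n,i}\mathbb Ee_i^4<\infty,\tag{C.1}$$

$$\|\mu\|^2=O(n),\tag{C.2}$$

$$J_n\log^4(2M_n)/\xi_n\to0,\tag{C.3}$$

$$h_n\to0.\tag{C.4}$$

**Theorem 1.** *Suppose that the models are nested, (C.1)–(C.4) hold, and $\limsup\rho_n\le\rho<1$. Then*

$$\mathcal L_n(\hat w)\le\Psi(\rho)+o_p(1),\qquad \mathcal R_n(\hat w)\le\Psi(\rho)+o_p(1).$$

*In particular, $\hat w$ is asymptotically optimal if $\rho_n\to0$.*

Condition (C.1) requires four moments, where HR require $4(N+1)$. Condition (C.2) is standard in the literature on continuous weights. Condition (C.3) reduces to HR's $\xi_n\to\infty$ when $M_n$ is bounded. It is weaker than $M_n^2/\xi_n\to0$, and it holds for any number of models once $\xi_n/(\log n)^5\to\infty$. We do not claim that this exponent is the smallest possible. Condition (C.4) is HR's leverage condition.

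For a balanced design, with $h^m_{ii}=O(k_m/n)$, the theorem therefore gives optimality over any nested family satisfying (C.1)–(C.3) whose largest dimension is $o(n/\log\log n)$.

On a suitable grid, no condition on $\rho_n$ is needed.

**Theorem 2.** *Suppose that the models are nested and (C.1)–(C.4) hold. If $N_n\to\infty$ and $N_nh_n\to0$, then $\mathcal L_n(\hat w_{N_n})\to_p1$ and $\mathcal R_n(\hat w_{N_n})\to_p1$.*

The choice $N_n=\lceil h_n^{-1/2}\rceil$ depends only on the regressors. The benchmark is still the oracle of the whole simplex, which a fixed grid cannot generally attain (Xu and Zhang, 2022; Peng et al., 2025).

## 5. Least favorable designs

Our main result is that neither the bound nor the range of $\rho$ in Theorem 1 can be improved.

**Theorem 3.** *Let $y_1,\dots,y_n$ be i.i.d. $N(1,1)$. Fix integers $\bar M_n\to\infty$ and constants $0<\beta<1$ and $0<\rho\le1$. If $\rho=1$, fix also $0<\kappa<\min\{2\beta,(1-\beta)/2\}$. For all large $n$ there are $M_n\le\bar M_n$ nested models with nonrandom regressors such that (C.1)–(C.4) hold,*

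$$\xi_n\sim n^\beta,\qquad \log J_n\sim\log\min(\bar M_n,\log n),\qquad \rho_n\to\rho,$$

*and the following are true.*

*(a) If $\rho<1$, then $\mathcal L_n(\hat w)\to_p\Psi(\rho)$ and $\mathcal R_n(\hat w)\to_p\Psi(\rho)$.*

*(b) If $\rho=1$, then both ratios exceed $n^\kappa$ with probability tending to one.*

Theorems 1 and 3 together determine the worst case. Consider all nested designs that satisfy (C.1)–(C.3) and, for large $n$, have $M_n\le\bar M_n$ and $h_n\le\bar h_n$. Suppose that $\bar h_n\to0$ and

$$\pi^{-1}\bar h_n\log\min(\bar M_n,\log n)\to\rho\in[0,\infty].$$

The smallest asymptotic bound on either ratio that holds throughout this class is $\Psi(\rho)$ if $\rho<1$. There is no finite bound if $\rho\ge1$. For the lower bounds, apply Theorem 3 with parameters increasing to $\min(\rho,1)$. In particular, JMA is optimal throughout the class if and only if $\rho=0$.

The usual ways of strengthening the other assumptions do not help. The errors in Theorem 3 are homoskedastic and normal, the number of models may diverge arbitrarily slowly, and the oracle risk may grow like any power of $n$ below one.

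The loss of efficiency can be severe. Take $\beta=1/5$ in part (b). The oracle risk per observation is asymptotic to $n^{-4/5}$, and JMA on a grid attains it by Theorem 2. Minimizing the same criterion over the simplex gives a risk per observation above $n^{-2/5-\epsilon}$, for any $\epsilon>0$ fixed in advance.

The construction works as follows. The approximation errors of successive models fall geometrically, and the harmful weights rise geometrically. The bias of the average is then the bias of the largest model plus a sum of $M_n-1$ orthogonal vectors of equal length. Following Menshov's idea, we choose these vectors so that, on most groups of observations, a particular tail of the sum is about $\pi^{-1}\log M_n$ times the typical size of the whole sum. Irrelevant regressors raise the leverage of each group at exactly the model where its large tail begins. The jackknife multiplies that tail by about $h_n$, and the product cancels part of the true bias. When $\rho=1$ the cancellation is almost complete.

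The example also bears on a step in HR's proof. Their equation (20) asserts that $b_m'D_mD_lb_l=(1+o(1))b_m'b_l$ uniformly in $m$ and $l$. For nested models $b_m'b_l\ge0$, so this would imply $\|\sum_mw_mD_mb_m\|\sim\|b(w)\|$ throughout the simplex. The vector $w^\dagger$ in our proof violates that conclusion, so their equation (20) does not follow from their assumptions. Our example does not contradict the statement of their Theorem 2, which concerns a fixed grid.

## 6. Conclusion

For nested models under (C.1)–(C.4), the worst-case cost of removing the weight grid from JMA is an explicit function of $h_n\log\min(M_n,\log n)$. The cost vanishes with this index and becomes unbounded when the index reaches $\pi$.

The threshold is asymptotic, and $\pi/\log\log n$ falls below one only when $n$ is about $10^{10}$. We therefore read the examples as a limit on what can be proved, and Theorem 1 as support for the customary use of continuous weights. Two questions remain open here: whether i.i.d. sampling of the regressors rules out the failure, and what replaces $\Psi$ when the leverage does not vanish.

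## Appendix. Mathematical proofs

Throughout, $C$ denotes a constant that does not depend on $n$, and $n$ is large enough that $h_n\le1/2$.

For a real matrix $K$, let $\gamma(K)$ be the infimum of $\max_l\|p_l\|\max_j\|q_j\|$ over all representations $K_{lj}=\langle p_l,q_j\rangle$ in a Hilbert space. This is the factorization norm $\gamma_2$. We use the following standard properties (see Matoušek et al., 2020).

- It satisfies the triangle inequality.
- It does not increase when rows or columns are repeated or deleted, or when zero rows or columns are added.
- For a matrix of rank one, it equals the largest absolute entry.
- If the nonzero entries lie in blocks with disjoint row sets and disjoint column sets, it equals the largest norm of a block.

Parts (a) and (b) of the first lemma are a classical form of the Rademacher–Menshov inequality. For the factorization in (b), see Bennett (1977) and Henzinger et al. (2025).

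**Lemma 1.** *(a) Let $\Delta_l$ be nonnegative diagonal matrices with $\sum_l\Delta_l\preceq gI$, and let $f_j$ be mutually orthogonal vectors. Then*

$$\Big\|\sum_{l,j}K_{lj}\Delta_lf_j\Big\|\le g\,\gamma(K)\Big(\sum_j\|f_j\|^2\Big)^{1/2}.$$

*(b) The $J\times J$ matrix with entries $1\{l\le j\}$ has $\gamma\le\pi^{-1}\log J+2$.*

*(c) Let $d(t)=\min(t,1-t)$. If $s_l\in[0,1]$ and there are at most $M_n$ points $t_j\in[1/n,1-1/n]$, the matrix with entries $\Gamma(s_l,t_j)/d(t_j)$ has $\gamma\le\pi^{-1}\log J_n+C$.*

**Proof.** (a) Let $K_{lj}=\langle p_l,q_j\rangle$. The $i$th coordinate of the sum is at most $g\max_l\|p_l\|\,\|\sum_jq_jf_{ji}\|$ in absolute value. By orthogonality,

$$\sum_i\Big\|\sum_jq_jf_{ji}\Big\|^2=\sum_j\|q_j\|^2\|f_j\|^2.$$

(b) The coefficients $c_i=4^{-i}\binom{2i}{i}$ of $(1-z)^{-1/2}$ satisfy $\sum_{i=l}^jc_{i-l}c_{j-i}=1$ for $l\le j$. Also $c_i^2\le1/(\pi i)$ for $i\ge1$. Hence $\gamma\le\sum_{i<J}c_i^2\le1+(1+\log J)/\pi$.

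(c) Rows with $s\in\{0,1\}$ vanish. Split the other rows, and the columns, at $1/2$. The off-diagonal blocks have entries $s$ or $1-s$, so their norms are at most one. The map $(s,t)\mapsto(1-s,1-t)$ preserves the entries. It therefore suffices to bound a diagonal block with $0<s,t\le1/2$, whose entries are $\min(s,t)/t-s$. The term $s$ contributes at most one.

Let $\nu(t)=\lfloor\log_2(1/t)\rfloor$, and consider the remainder

$$\min(s,t)/t-1\{\nu(s)\le\nu(t)\}.$$

Decompose it according to $i=\nu(s)-\nu(t)$. Each piece consists of blocks with disjoint rows and columns.

- For $i<0$ the piece is zero.
- For $i\ge1$ each block has rank one, with entries $s/t\le2^{1-i}$.
- For $i=0$, the representation $\min(s,t)=\langle1_{[0,s]},1_{[0,t]}\rangle$ in $L^2[0,1]$ bounds each block by $\sqrt2+1$.

The remainder thus has norm at most five. Finally, $\nu(t_j)$ takes at most $\min(M_n,\log_2n)\le2J_n$ values, so (b) bounds the matrix of indicators. ∎

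In the next proof, the grouping of models by dimension and approximation error is similar in spirit to the complexity measure of Peng et al. (2025).

**Lemma 2.** *Under (C.1)–(C.4), uniformly in $w\in\mathcal H_n$:*

*(a) $L(w)=(1+o_p(1))R(w)$ and $\|P(w)e\|^2\le(1+o_p(1))R(w)$;*

*(b) $e'\{\mu-\tilde\mu(w)\}=o_p(R(w))$;*

*(c) $\|G(w)e\|^2=o_p(R(w))$.*

**Proof.** Let either $A_m=I$ for all $m$ or $A_m=D_m$ for all $m$. Let $Z_m$ be any one of the families

$$e'A_mb_m,\qquad e'A_mP_me-\operatorname{tr}(A_mP_m\Omega),\qquad e'G_me-\operatorname{tr}(G_m\Omega).$$

We first prove that

$$\sup_{w\in\mathcal H_n}|Z(w)|/R(w)=o_p(1).\tag{3}$$

Partition $\{1,\dots,M\}$ into the maximal intervals $B$ on which both $\lfloor\log_2(1+\|b_m\|^2)\rfloor$ and $\lfloor\log_2k_m\rfloor$ are constant. Both sequences are monotone, so (C.2) implies that there are $O(J_n)$ intervals.

For $B=[p,q]$, put $r_B=\|b_p\|^2+k_q$ and $\omega_B=\sum_{m\in B}w_m$. In the expansion

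$$R(w)=\sum_{m,l}w_mw_l\{b_m'b_l+\operatorname{tr}(P_mP_l\Omega)\},$$

every term is nonnegative by nesting. For $m,l\in B$, the expression in braces is at least $\|b_q\|^2+\underline\sigma^2k_p\ge r_B/C$. Hence

$$\sum_B\omega_B^2r_B\le CR(w).\tag{4}$$

Let $\ell=\log(2M)$. The dyadic subintervals of $\{1,\dots,M+1\}$ form $O(\ell)$ generations, and any interval is a disjoint union of $O(\ell)$ of them. For dyadic intervals $\mathcal I$ and $\mathcal K$, write

$$A_{\mathcal I}=\sum_{l\in\mathcal I}(A_l-A_{l-1}),\qquad \Pi_{\mathcal K}=\sum_{j\in\mathcal K}\Pi_j,$$

with $A_0=0$ and $A_{M+1}=A_M$. For $m\in B$, the vector $A_mb_m$ is a sum of $O(\ell^2)$ distinct terms $A_{\mathcal I}\Pi_{\mathcal K}b_p$. Likewise, $A_mP_m$ is a sum of $O(\ell^2)$ distinct terms $A_{\mathcal I}\Pi_{\mathcal K}P_q$.

Within one generation, $\sum_{\mathcal I}A_{\mathcal I}^2\preceq4I$ and the $\Pi_{\mathcal K}$ are mutually orthogonal. Summing over pairs of generations gives

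$$\sum_{\mathcal I,\mathcal K}\left\{\|A_{\mathcal I}\Pi_{\mathcal K}b_p\|^2+\|A_{\mathcal I}\Pi_{\mathcal K}P_q\|_F^2\right\}\le C\ell^2r_B.$$

Similarly, $G_m$ is a sum of $O(\ell)$ dyadic increments over subintervals of $[1,q]$. The squared Frobenius norms of all such increments total at most $C\ell\|G_q\|_F^2\le C\ell k_q$.

By (C.1), $\operatorname{Var}(e'f)\le C\|f\|^2$ and $\operatorname{Var}(e'Ae)\le C\|A\|_F^2$ for every vector $f$ and square matrix $A$. Apply Cauchy–Schwarz to the dyadic expansion of $Z_m$, and enlarge the resulting sum of squares to include all dyadic terms. This yields

$$\mathbb E\max_{m\in B}Z_m^2\le C\ell^4r_B.$$

By (4) and Cauchy–Schwarz,

$$\sup_w\frac{Z(w)^2}{R(w)}\le C\sum_B\frac{\max_{m\in B}Z_m^2}{r_B}=O_p(J_n\ell^4).$$

Since $R(w)\ge\xi_n$, (C.3) gives (3).

Let $\bar w$ be the weight vector with tail sums $\lambda_j^2$. Then $P(\bar w)=P(w)^2$ and $P(w)b(w)=b(\bar w)-b(w)$. Also $R(\bar w)\le4R(w)$ by (1). Part (a) follows from (3), because $\|P(w)e\|^2=e'P(\bar w)e$ and

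$$L(w)-R(w)=-2e'\{b(\bar w)-b(w)\}+e'P(\bar w)e-\operatorname{tr}\{P(\bar w)\Omega\}.$$

Part (b) follows from (3), because $\mu-\tilde\mu_m=D_mb_m+G_me-D_mP_me$, and $G_m$ and $D_mP_m$ have the same diagonal.

For (c), Cauchy–Schwarz in each diagonal entry gives $G(w)^2\preceq g_nG(\bar w)$. Moreover,

$$\operatorname{tr}\{G(\bar w)\Omega\}\le2\operatorname{tr}\{P(\bar w)\Omega\}\le2R(w).$$

Now use (3) and $g_n\to0$. ∎

**Lemma 3.** *Assume (C.1)–(C.4), and let $N=N_n$ satisfy $Nh_n\to0$. Uniformly in $w\in\mathcal H_n$ and $w^\circ\in\mathcal H_n(N)$,*

$$\|\tilde\mu(w)-\hat\mu(w)\|\le g_n(\pi^{-1}\log J_n+C)\,\|\hat\mu(w)-\hat\mu(w^\circ)\|+o_p(R(w)^{1/2}).$$

**Proof.** In (2), the term in $G(w)$ has norm at most $\|G(w)e\|+g_nL(w)^{1/2}$. This is $o_p(R(w)^{1/2})$ by Lemma 2.

To bound $u(w)$, we split the indices $j$ into three classes and apply Lemma 1(a) to each. We use the representation $\Gamma(s,t)=\langle1_{[0,s]}-s,\,1_{[0,t]}-t\rangle$ in $L^2[0,1]$, where $\|1_{[0,t]}-t\|^2=t(1-t)$.

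The first class has $d(\lambda_j)\ge1/(2N)$. Here

$$\|\Pi_jy\|\le2N\{(1-\lambda_j)\|\Pi_j\mu\|+\lambda_j\|\Pi_je\|\}.$$

Its contribution is at most $2Ng_n\{\|b(w)\|+\|P(w)e\|\}=o_p(R(w)^{1/2})$.

The second class consists of the remaining indices with $d(\lambda_j)<1/n$. Its contribution is at most $g_nn^{-1/2}\|y\|=o_p(1)$.

The third class has $1/n\le d(\lambda_j)<1/(2N)$. The multiple of $1/N$ nearest to $\lambda_j$ is then $0$ or $1$, so $d(\lambda_j)\le|\lambda_j-\lambda_j^\circ|$. The orthogonal vectors $f_j=d(\lambda_j)\Pi_jy$ therefore satisfy

$$\sum_j\|f_j\|^2\le\|\hat\mu(w)-\hat\mu(w^\circ)\|^2.$$

Lemma 1(c) completes the proof. ∎

We also need a rounding bound. Take a minimizer of $R$. Round each $\lambda_j\le1/2$ down, and each $\lambda_j>1/2$ up, to a multiple of $1/N$. This preserves monotonicity and the endpoints. It increases neither $\lambda_j$ nor $1-\lambda_j$ by more than a factor $1+2/N$. By (1), we obtain $w^\circ\in\mathcal H_n(N)$ with

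$$R(w^\circ)\le(1+2/N)^2\xi_n.\tag{5}$$

**Proof of Theorem 1.** Take $N=\lceil h_n^{-1/2}\rceil$ and $w^\circ$ as in (5), and let $w^*$ minimize $L$ over $\mathcal H_n$. By Lemma 2, $L(w^*)/\xi_n\to_p1$.

Let $z,z^\circ,z^*$ be the values of $\{\mu-\hat\mu(w)\}/L(w^*)^{1/2}$ at $\hat w,w^\circ,w^*$. Define $\tilde z$ and $\tilde z^\circ$ in the same way from $\tilde\mu$. Put

$$x=\|z-z^*\|,\qquad c=(z-z^*)'z^*.$$

The unit vector $z^*$ is the point of least norm in a convex set containing $z$ and $z^\circ$. Hence $c\ge0$ and $\|z^\circ-z^*\|^2\le\|z^\circ\|^2-1=o_p(1)$. Lemmas 2 and 3 then give

$$\|\tilde z^\circ-z^*\|=o_p(1),\qquad \|\tilde z-z\|\le\rho x+o_p(1)(1+x).\tag{6}$$

The derivative of $CV$ at $\hat w$ in the direction of $w^\circ$ is nonnegative. By Lemma 2(b), this implies

$$\tilde z'(\tilde z-\tilde z^\circ)\le\frac{e'(\tilde z^\circ-\tilde z)}{L(w^*)^{1/2}}=o_p(1)(1+x)^2.$$

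Completing the square gives $\|\tilde z-\tilde z^\circ/2\|\le\|\tilde z^\circ\|/2+o_p(1)(1+x)$. Combining this with (6),

$$\left(\tfrac14+c+x^2\right)^{1/2}=\|z-z^*/2\|\le\tfrac12+\rho x+o_p(1)(1+x).$$

The left side is at least $x$ and $\rho<1$, so $x=O_p(1)$. Squaring yields

$$0\le c\le\rho x-(1-\rho^2)x^2+o_p(1).$$

Consequently $x\le x_\rho+o_p(1)$, where $x_\rho=\rho/(1-\rho^2)$, and

$$\mathcal L_n(\hat w)=1+2c+x^2\le1+2\rho x+(2\rho^2-1)x^2+o_p(1).$$

The quadratic on the right has derivative $2\rho$ at $0$ and $2\rho^3/(1-\rho^2)$ at $x_\rho$. It is therefore nondecreasing on $[0,x_\rho]$, and its value at $x_\rho$ is $\Psi(\rho)$. Lemma 2(a) transfers the bound to $\mathcal R_n(\hat w)$. ∎

**Proof of Theorem 2.** Apply Lemma 3 with $w^\circ=w$. Together with Lemma 2, it gives, uniformly on $\mathcal H_n(N_n)$,

$$CV(w)-\|e\|^2=\|\mu-\tilde\mu(w)\|^2+2e'\{\mu-\tilde\mu(w)\}=(1+o_p(1))R(w).$$

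The result follows from (5) and Lemma 2(a). ∎

**Proof of Theorem 3.** Define $x>0$ and $\alpha\in(0,\pi/2)$ as follows. In case (a), set $\kappa=0$ and

$$x=\frac{\rho}{1-\rho^2},\qquad \cos\alpha=\frac{2\rho}{1+\rho^2},\qquad \sin\alpha=\frac{1-\rho^2}{1+\rho^2}.$$

In case (b), set $x=\cot\alpha=2n^{\kappa/2}$.

Choose $s\in(\kappa/2,\beta)$, and let $S$ be a power of two with $n^s\le S<2n^s$. Put

$$J=\min\{\bar M_n-1,\ \lfloor\log n/\log\log n\rfloor\}.$$

We construct $J+1$ models, indexed by $m=0,\dots,J$. For large $n$ we have $J_n=J+1$. Also $\log J\sim\log\min(\bar M_n,\log n)$ and $2^J=n^{o(1)}$.

*Step 1: an orthonormal system with large tails.* Divide the first $JS$ observations into $J$ groups of size $S$. On group $l$, take the $S-1$ nonconstant columns of a Sylvester–Hadamard matrix, scale their entries to $\pm S^{-1/2}$, and extend them by zero. Call one of them $\delta_l$, and call the others *fillers*.

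Let $v$ be a unit vector supported on the remaining observations, with $\sum_iv_i=0$ and $\max_iv_i^2=O(1/n)$. The space $\mathcal V=\operatorname{span}(\delta_1,\dots,\delta_J,v)$, the fillers, and the mean vector $\mu=\mathbf 1$ are mutually orthogonal.

Consider

$$U_{lj}=\frac1{J\sin\{\pi(j-l-\frac12)/J\}},\qquad 1\le l,j\le J.$$

This is a periodic version of the Hilbert matrix used in proofs of Menshov's theorem (see Kashin and Saakyan, 1989). It is an orthogonal matrix. Its rows have unit length because $\sum_{j=1}^J\csc^2(t+\pi j/J)=J^2\csc^2(Jt)$. Distinct rows are orthogonal because $\csc A\csc B=(\cot A-\cot B)/\sin(B-A)$ and the cotangent has period $\pi$.

Let $\Lambda=\{l:J/\log J\le l\le J-J/\log J\}$, and define

$$H(t)=\sum_{i=1}^t\frac1{J\sin\{\pi(i-\frac12)/J\}}.$$

Then $\sum_{j>l}U_{lj}=H(J-l)$ and $\sum_{j\le l}U_{lj}=-H(l)$. On $(0,1)$ we have $\csc(\pi t)=(\pi t)^{-1}+\{\pi(1-t)\}^{-1}+O(1)$. Hence, uniformly in $l\in\Lambda$,

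$$H(l)=\frac1\pi\log\frac{Jl}{J-l}+O(1)=\frac1\pi\log J+O(\log\log J).\tag{7}$$

Put $a^0=J^{-1/2}(1,\dots,1)'\in\mathbb R^J$ and

$$\psi_j=\sum_lU_{lj}\delta_l,\qquad p=\sum_ja_j^0\psi_j,\qquad \zeta=|\Lambda|^{-1/2}\sum_{l\in\Lambda}\delta_l.$$

The coefficient $\delta_l'p=J^{-1/2}\{H(J-l)-H(l)\}$ changes sign under $l\mapsto J-l$, and this map preserves $\Lambda$. Thus $p,\zeta,v$ are orthonormal. Let $Q$ be the orthogonal map that is the identity on their orthogonal complement and satisfies

$$Qp=-\zeta\cos\alpha+v\sin\alpha,\qquad Qv=-\zeta\sin\alpha-v\cos\alpha,\qquad Q\zeta=p.\tag{8}$$

Set $\phi_j=Q\psi_j$, $\Phi=(\phi_1,\dots,\phi_J)$ and $r=Qv$. Then $\phi_1,\dots,\phi_J,r$ form an orthonormal basis of $\mathcal V$, and $\Phi a^0=Qp$. Uniformly in $l\in\Lambda$,

$$t_l:=J^{-1/2}\sum_{j>l}(1-2^{l-j})\,\delta_l'\phi_j=J^{-1/2}\left\{\frac1\pi\log J+O(\log\log J)\right\}.\tag{9}$$

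To see this, first put $\psi_j$ in place of $\phi_j$. The estimate then follows from (7) and $|U_{lj}|\le1$. Restoring $\phi_j$ adds $\delta_l'(Q-I)f$ for a vector $f$ with $\|f\|\le1$. In absolute value this is at most

$$2\{(\delta_l'p)^2+(\delta_l'\zeta)^2\}^{1/2}=O(J^{-1/2}\log\log J).$$

Define $c_l=\rho|\Lambda|^{-1/2}/t_l$ for $l\in\Lambda$, and $c_l=0$ otherwise. By (9), $c_l\sim\pi\rho/\log J$ uniformly on $\Lambda$.

*Step 2: the models.* Let $\theta_j=xJ^{-1/2}2^{J+1-j}$ and

$$b_m^0=n^{\beta/2}\Big(r+\sum_{j>m}\theta_j\phi_j\Big),\qquad m=0,\dots,J.$$

We have $\|b_0^0\|\le n^{(\beta+\kappa)/2+o(1)}=o(n^{1/2})$. The vector

$$\mu^0=b_0^0+(1-\|b_0^0\|^2/n)^{1/2}\,\mathbf 1$$

has the same length as $\mathbf 1$. Let $\Xi$ be the rotation in their common plane that takes $\mu^0$ to $\mathbf 1$. It fixes the fillers, and $\|\Xi-I\|\le2\|b_0^0\|/n^{1/2}$.

The regressors of model $m$ are $\Xi\mathbf 1,\Xi\phi_1,\dots,\Xi\phi_m$, together with the first $q_l=\lfloor Sc_l/(1+c_l)\rfloor$ fillers of each group $l\le m$. These models are nested. Since $\mu=\Xi\mu^0$, their approximation errors are $b_m=\Xi b_m^0$. Their dimensions satisfy $k_J\le1+JS$, so $Jk_J=o(n^\beta)$.

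The fillers contribute leverage $q_l/S$ on each group $l\le m$. The other regressors lie in $\mathcal V+\operatorname{span}(\mathbf 1)$, whose projection matrix has diagonal entries $O(1/S)$. Let $G_m^0$ be the diagonal matrix that equals $c_l$ on each group $l\le m$ and is zero elsewhere. Then

$$\max_m\|G_m-G_m^0\|=O(1/S),\qquad h_n\sim\pi\rho/\log J.\tag{10}$$

Hence $h_n\to0$ and $\rho_n\to\rho$.

For a weight vector $w$, put $W_j=\sum_{m<j}w_m$ and $a_j=W_j\theta_j$ for $1\le j\le J$. Then $b(w)=n^{\beta/2}\Xi(r+\Phi a)$, so

$$R(w)=n^\beta(1+\|a\|^2)+O(k_J).$$

The largest model has $a=0$. Thus $\xi_n\sim n^\beta$, and (C.1)–(C.4) hold. Writing $\hat a$ for the value of $a$ at $\hat w$, Lemma 2(a) shows that both $\mathcal L_n(\hat w)$ and $\mathcal R_n(\hat w)$ are of the form

$$(1+o_p(1))(1+\|\hat a\|^2).\tag{11}$$

Let $w^\dagger$ be the weight vector with $W_j=2^{j-J-1}$. It has $a=xa^0$.

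*Step 3: the jackknife bias.* Write $\tilde b(w)=\sum_mw_mD_mb_m$. The vector $n^{-\beta/2}\sum_mw_mG_m^0b_m^0$ lies in the span of the $\delta_l$. Its coefficient on $\delta_l$ is

$$c_l\Big\{(1-W_l)\,\delta_l'r+\sum_{j>l}(W_j-W_l)\theta_j\,\delta_l'\phi_j\Big\}.$$

Since $W_l\theta_j=2^{l-j}a_l$, this vector is within $\max_lc_l$ of $Ta$, where $T$ is the linear map

$$Ta=\sum_lc_l\delta_l\sum_{j>l}(a_j-2^{l-j}a_l)\,\delta_l'\phi_j.$$

The $b_m$ have nonnegative inner products, so $\sum_mw_m\|b_m\|\le(J+1)^{1/2}\|b(w)\|$. Using (10), we obtain, uniformly in $w$,

$$\|n^{-\beta/2}\tilde b(w)-(r+\Phi a+Ta)\|\le o(1)+\eta_n\|a\|,\tag{12}$$

where $\eta_n=CJ^{1/2}(S^{-1}+\|\Xi-I\|)$. The choices of $s$ and $\kappa$ ensure that

$$n^{\kappa/2}\eta_n\le n^{o(1)}\left\{n^{\kappa/2-s}+n^{\kappa-(1-\beta)/2}\right\}\to0.\tag{13}$$

The map $T$ satisfies

$$Ta^0=\rho\zeta,\qquad T'v=0,\qquad \|T\|\le\rho+o(1).\tag{14}$$

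The first two properties follow from the definitions. For the third, the terms in $a_j$ sum to $\sum_{l,j}1\{l<j\}(G_l^0-G_{l-1}^0)a_j\phi_j$. By Lemma 1(a) and (b), this has norm at most $(\max_lc_l)(\pi^{-1}\log J+2)\|a\|$. The terms in $a_l$ have norm at most $(\max_lc_l)\|a\|$.

*Step 4: the noise.* Let $\tilde P_m=D_mP_m-G_m$, so that

$$y-\tilde\mu(w)=e+\tilde b(w)-\tilde P(w)e.$$

Each $\tilde P_m$ has zero diagonal and $\|\tilde P_m\|_F^2\le4k_J$. Summing expectations over $m$ shows that $\max_m\|\tilde P_me\|^2$ and $\max_m(e'\tilde P_me)^2$ are $O_p(Jk_J)=o_p(n^\beta)$.

The vectors $\tilde b(w)$ lie in a nonrandom space of dimension at most $J+1$. Therefore $|e'\tilde b(w)|\le O_p(J^{1/2})\|\tilde b(w)\|$ uniformly in $w$. It follows that, uniformly in $w$,

$$CV(w)-\|e\|^2=\|\tilde b(w)\|^2+o_p(1)\{n^\beta+\|\tilde b(w)\|^2\}.$$

Since $CV(\hat w)\le CV(w^\dagger)$,

$$\|\tilde b(\hat w)\|^2\le(1+o_p(1))\|\tilde b(w^\dagger)\|^2+o_p(n^\beta).\tag{15}$$

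*Step 5: case (a).* Theorem 1 and (11) give $\|\hat a\|\le x+o_p(1)$. For the reverse inequality, use (8) to compute

$$F(t):=\|r+t(\Phi a^0+\rho\zeta)\|^2=1-2t\rho\sin\alpha+t^2(1-2\rho\cos\alpha+\rho^2).$$

This quadratic does not depend on $n$, and its unique minimizer is $t=x$. By (12) and (14), $n^{-\beta}\|\tilde b(w^\dagger)\|^2\to F(x)$.

Write $\hat a=\hat ta^0+a^\perp$, with $a^\perp$ orthogonal to $a^0$. Consider the plane $\operatorname{span}(\zeta,v)=\operatorname{span}(r,\Phi a^0)$. The vector $\Phi a^\perp$ is orthogonal to it. By (14), $v'Ta^\perp=0$ and

$$\|T'\zeta-\rho a^0\|^2=\|T'\zeta\|^2-\rho^2=o(1),$$

so $\zeta'Ta^\perp=o_p(1)$. The projection of $r+\Phi\hat a+T\hat a$ on the plane is thus within $o_p(1)$ of $r+\hat t(\Phi a^0+\rho\zeta)$.

Now (12) and (15) give $F(\hat t)\le F(x)+o_p(1)$, and hence $\hat t\to_px$. Since $\|\hat a\|\ge|\hat t|$, we conclude that $\|\hat a\|\to_px$. By (11), both ratios tend to $1+x^2=\Psi(\rho)$.

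*Step 6: case (b).* Here $\rho=1$, $x=\cot\alpha$ and $\alpha\to0$. By (8),

$$r+x(\Phi a^0+\zeta)=\{x(1-\cos\alpha)-\sin\alpha\}\zeta,$$

whose norm tends to zero. Equations (12)–(14) give $\|\tilde b(w^\dagger)\|=o(n^{\beta/2})$. Then (15) gives $\|\tilde b(\hat w)\|=o_p(n^{\beta/2})$.

By (8), $v=\Phi a^0\sin\alpha-r\cos\alpha$. Together with $T'v=0$, this yields

$$v'(r+\Phi\hat a+T\hat a)=-\cos\alpha+(\hat a'a^0)\sin\alpha.$$

Applying (12) at $\hat w$, we find

$$1-o_p(1)\le(\sin\alpha+\eta_n)\|\hat a\|.$$

By (13), $\sin\alpha+\eta_n\sim1/x$. Therefore $\|\hat a\|^2\ge(4-o_p(1))n^\kappa$, and (11) completes the proof. ∎
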